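# The Size of Decision Graphs for Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision graph is an acyclic graph of minimizing and averaging nodes. We ask how large such a graph must be to compute the value of an infinite-horizon discounted Markov decision process. The graph may depend arbitrarily on the transitions, but it must work for all one-step costs in $[-1,1]$, which enter through affine functions. For $n$ states, $A$ actions and effective horizon $H=1/(1-\gamma)\ge2$, we construct a graph of size $A\,(n\log H)^{O(\log n)}\log(2/\epsilon)$ with additive error $\epsilon\le1$. The usual unrolling has size at least proportional to $H$. Conversely, we give processes with $A\le n^{3/2}$ and $\log H=(\log n)^3$ for which additive error 1 requires size $n^{\Omega(\log n)}$. The exponent $\log n$ is therefore optimal up to a constant factor. In particular, no fixed sequence of polynomially many minima and non-negative weighted sums solves these processes, whatever auxiliary states it uses. For zero error the worst-case size is $2^{\Theta(n)}$, with two actions per state and discount $1/2$.

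**Key words:** decision graphs, Markov decision processes, dynamic programming, lower bounds.

## 1 Introduction

Problems of sequential choice under uncertainty are written in several forms, and an algorithm designed for one form seldom applies to another. Qi and Poole (1993) proposed *decision graphs* as a single representation for decision trees, influence diagrams and finite-stage Markov decision processes. Their list omits infinite-horizon processes, in which states recur. Their termination theorem covers finite acyclic graphs, and their example on which AO* runs forever is an unrolled loop. Later work handled cycles by changing the search algorithm (Hansen and Zilberstein 2001). We ask whether cycles can be removed by changing the graph.

This is also a question about the power of dynamic programming. Value iteration evaluates one particular decision graph, the unrolled process, and its size is exponential in the number of digits of the discount factor (Littman *et al.* 1995). Reordering the backups in advance, adding auxiliary states, or precomputing macro-actions (Sutton *et al.* 1999) gives other decision graphs. Linear programming solves these processes in polynomial time, so one might hope that some graph of polynomial size does too.

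Known lower bounds do not settle this. Feinberg and Huang (2014) treat value iteration itself. Goyal and Grand-Clément (2023) and Lee and Ryu (2023) treat methods confined to a linear span of earlier Bellman updates, with no auxiliary states or precomputation. The classical bounds for $(\min,+)$ circuits concern deterministic optimization (Jerrum and Snir 1982, Jukna 2023). Bounds through extension complexity allow weighted sums (Hertrich and Loho 2024), but they cannot be superpolynomial here, because the problem has a small linear program.

In this article we study graphs that are built from the transitions and must serve all cost vectors. Consider processes with $n$ states, polynomially many actions, and polynomially many digits in the discount and the required accuracy. We prove that size $n^{O(\log n)}$ always suffices (Theorem 1), and that size $n^{\Omega(\log n)}$ is sometimes necessary, even for additive error 1 (Theorem 2). Zero error can require exponential size even at discount $1/2$ (Theorem 3), although policy iteration is strongly polynomial at any fixed discount (Ye 2011).

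Several ingredients come from earlier work. The construction uses the conditioning transform of Doob (1957); Akian and Gaubert (2013) apply a related rescaling to games with a renewal state. It carries rounded promises in the state, as in constrained planning (McMahan 2024). Its analysis eliminates diagonally dominant sets of states, as in Laplacian solvers (Kyng *et al.* 2016). The lower bounds follow the pattern of width games and lifting (Atserias and Dalmau 2008, Garg *et al.* 2018), but need a new lifting lemma for real-valued graphs. A similar quasi-polynomial barrier is known for parity games in a different model (Czerwiński *et al.* 2019).

Section 2 gives the definitions. Section 3 describes the construction, Section 4 gives the lower bounds, and Section 5 lists open questions. The two longer proofs are in the Appendix.

## 2 Decision Graphs and Markov Decision Processes

A *decision graph* is a finite rooted acyclic graph with three kinds of nodes, evaluated as follows.

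1. A *terminal* has a given value.
2. A *chance node* has the probability-weighted mean of its children's values.
3. A *choice node* has the minimum, over its arcs, of the arc cost plus the child's value.

The *size* is the number of arcs. We do not require the two kinds of internal node to alternate, since one-child nodes restore alternation at a constant factor in size.

A *process* has $n\ge2$ states, a start state $s_0$, and $A$ actions in total. Each action $a$ belongs to one state and has a transition distribution $P_a$. Every state has an action. The discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. For a cost vector $c\in[-1,1]^A$, the optimal values satisfy

$$V_s(c)=\min_{a\text{ at }s}\Big\{c_a+\gamma\sum_uP_a(u)V_u(c)\Big\},$$

and a stationary deterministic policy attains them (Puterman 1994). Write $V=V_{s_0}$.

A decision graph *for the process* has arc costs and terminal values that are affine functions of $c$. These functions, the structure and the probabilities may depend in any way on the transitions and on $\gamma$. The graph has *error* $\epsilon$ if its root value $f(c)$ satisfies $|f(c)-V(c)|\le\epsilon$ for all $c\in[-1,1]^A$. The graph must be independent of $c$, since otherwise a single terminal could hold the answer.

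There are two obvious constructions. Unrolling gives size $O(AnH\log(H/\epsilon))$. A choice among all stationary policies, with one terminal for each, gives zero error and exponential size.

Logarithms are to base 2 unless marked. We write $E[Y;\mathcal B]$ for the expectation of $Y$ times the indicator of the event $\mathcal B$.

## 3 A Construction of Quasi-Polynomial Size

### 3.1 The conditioning mechanism

Suppose that a plan starting at $s$ returns to $s$ with probability $1-q$, and otherwise ends with expected payment $z$. Then $V_s\le(1-q)V_s+qz$, so $V_s\le z$. Unrolling needs about $1/q$ repetitions to approach this conclusion. Conditioning the plan on not returning reaches it at once.

The difficulty is that $q$ depends on the choices, while the probabilities in the graph are fixed. We therefore let the agent *announce* an upper bound on $q$ from a small grid. At each chance node it divides the announcement among the children, and any excess sends it back to the start. We show that announcements never let the agent understate the value, and that $O(\log n)$ nested announcements shorten all the loops of an optimal policy.

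### 3.2 The algorithm

The intermediate objects are *networks*: decision graphs without arc costs in which cycles are allowed and each chance node has two arcs. A network has an entry node $\mathrm{in}_s$ and a terminal $\mathrm{out}_s$ for each state, and a terminal $\mathrm{pay}_a$ for each action. Put

$$J=1+\lceil\log_{8/7}n\rceil,\qquad \theta_j=\frac{256^{-j}}{4n^2},\qquad \eta=\frac{\theta_J}{5n}.$$

Let $Q$ consist of $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, down to the first term $q_0$ that is at most $\eta/H$. Put $W=H(3/q_0)^J$ and $D=\lceil\theta_J^{-1}\ln(4W/\epsilon)\rceil$. Steps 2 and 3 below are performed for $j=0,\dots,J-1$.

**1. One step.** In the network $N_0$, the entry $\mathrm{in}_s$ chooses an action $a$ at $s$. A binary tree of at most $n$ chance nodes then leads to $\mathrm{pay}_a$ with probability $1/H$, and to $\mathrm{out}_u$ with probability $\gamma P_a(u)$.

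**2. Repetition.** Form $N_j^*$ from $N_j$ by replacing each $\mathrm{out}_u$ with a choice node. Its two children are $\mathrm{in}_u$ and a new terminal $\mathrm{out}_u$.

**3. Conditioning.** The network $N_{j+1}$ has a node $(s,z,q)$ for each state $s$, each node $z$ of $N_j^*$, and each $q\in Q$. Its entry $\mathrm{in}'_s$ chooses among the nodes $(s,\mathrm{in}_s,q)$.

- If $z$ is a choice node, then $(s,z,q)$ chooses among the nodes $(s,z',q)$ with $z'$ a child of $z$.
- If $z$ is a chance node with children $z_1,z_2$ and probabilities $p_1,p_2$, then $(s,z,q)$ chooses a pair $q_1,q_2\in Q$ with $p_1q_1+p_2q_2\le q$. Two chance nodes then lead to $(s,z_i,q_i)$ with probability $p_iq_i/q$, and to $\mathrm{in}'_s$ with the remaining probability.
- The node $(s,\mathrm{out}_s,q)$ is identified with $\mathrm{in}'_s$.
- For any other terminal $z$, the node $(s,z,1)$ is the terminal $z$. For $q<1$, the node $(s,z,q)$ is a choice node whose only child is itself.

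**4. Unrolling.** Make copies $(z,t)$ of the nodes of $N_J$ for $0\le t\le D$, with arcs running from time $t$ to time $t+1$. The root is the entry for $s_0$ at time 0. Copies of $\mathrm{pay}_a$ have value $Hc_a$. Copies of $\mathrm{out}_u$, and copies of non-terminals at time $D$, are terminals of value $W$.

### 3.3 Correctness and size

**Lemma 1** *The resulting graph satisfies $f(c)\ge V(c)$ for all $c\in[-1,1]^A$.*

**Proof.** Fix $c$. Call a real labelling $w$ of a network *sound* if:

- $w(\mathrm{in}_s)=w(\mathrm{out}_s)=V_s$ and $w(\mathrm{pay}_a)=Hc_a$;
- the label of a choice node is at most the minimum of its children's labels;
- the label of a chance node is at most their weighted mean.

By the optimality equation, $N_0$ has a sound labelling bounded by $H$ in absolute value. In step 2, label the new choice node for $u$ by $V_u$. In step 3, put

$$w'(s,z,q)=V_s+\frac{w(z)-V_s}{q},$$

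label $\mathrm{in}'_s$ by $V_s$, and label the added chance nodes by their means. This agrees with the identifications and preserves the inequalities at entries and at old choice nodes. If $z$ is a chance node, every option at $(s,z,q)$ has mean

$$V_s+\sum_i\frac{p_iq_i}{q}\cdot\frac{w(z_i)-V_s}{q_i}=V_s+\frac{\sum_ip_iw(z_i)-V_s}{q}\ge w'(s,z,q).$$

The bound on the labels grows by a factor of at most $3/q_0$. Hence $N_J$ has a sound labelling bounded by $W$. Backward induction on $t$ shows that $(z,t)$ has value at least the label of $z$. □

**Theorem 1** *For every process and every $0<\epsilon\le1$, the graph of Section 3.2 satisfies $V(c)\le f(c)\le V(c)+\epsilon$ for all $c\in[-1,1]^A$. Its depth is $n^{O(1)}\log(H/\epsilon)$, and its size is at most*

$$A\,(n\log H)^{O(\log n)}\log(2/\epsilon).$$

The proof is in the Appendix. Evaluating the graph amounts to $D$ sweeps of value iteration on $N_J$. On this enlarged state space, the number of sweeps is thus logarithmic in the horizon.

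## 4 Lower Bounds

We prove the bounds for a slightly larger class. A *program* is an acyclic circuit whose terminals are affine functions of $c$. Every other gate takes the minimum, or a sum with fixed non-negative weights, of at most two children. Error is defined as before. A decision graph with $R\ge1$ arcs yields a program with $O(R)$ gates, terminals included.

### 4.1 Processes with copies

A *site graph* consists of a finite set $X$ of sites, a start site $x_0$, neighbours $x^1,\dots,x^L$ for each site $x$, and rates $r_1,\dots,r_L\in(0,1]$. A pair $(x,i)$ is a *port*.

For $m\ge2$, the *process with $m$ copies* has states $(x,j,i)$, where $(x,i)$ is a port and $j\in\{1,\dots,m\}$ is a copy number. An action selects a copy number $j'$. The next state is $(x^i,j',i')$ with probability $r_i$, and $(x,j,i')$ otherwise, where $i'$ is uniformly random. The start state is $(x_0,1,1)$.

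A *potential* is a real function $h$ on the ports. Let $\bar h(x)$ be its mean over the ports of $x$, and put

$$Ph(x,i)=(1-r_i)\bar h(x)+r_i\bar h(x^i).$$

Call $h$ *valid at $x$* if $h(x,i)+1\le\gamma Ph(x,i)$ for every $i$.

A potential valid at every site is at most $-H$ everywhere, as one sees by considering its maximum. An adversary conceals this fact from an observer who can watch only a few sites at a time. Formally, an *adversary of width $w$, length $T$ and bound $B\ge1$* consists of sets $\mathcal F_t(Z)$ of potentials, for $0\le t\le T$ and $Z\subseteq X$ with $|Z|\le w$, such that:

(a) Every $h\in\mathcal F_t(Z)$ is valid on $Z$ and satisfies $|h|\le B$.

(b) If $Y\subseteq Z$, then $\mathcal F_t(Z)\subseteq\mathcal F_t(Y)$.

(c) If $t<T$, $Z\subseteq Z'$, $|Z'|\le w$ and $h\in\mathcal F_t(Z)$, then some $h'\in\mathcal F_{t+1}(Z')$ agrees with $h$ on the ports of $Z$.

(d) Some $h\in\mathcal F_0(\{x_0\})$ has $h(x_0,1)\ge0$.

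**Lemma 2** *Let $1\le k<|X|$, and suppose there is an adversary of width $3k+1$, length $T$ and bound $B$. If a program with $R$ gates has error $\epsilon$ for the process with $m$ copies, and $R\le T$ and $3R<m^k$, then*

$$H\le40A^3BR\,\epsilon .$$

The proof is in the Appendix. It selects one copy of each site at random. A gate can then make essential use of many sites only if it matches their selected copies, which is unlikely. A small program therefore behaves like an observer of small width.

### 4.2 Approximate values

**Theorem 2** *For infinitely many $n$ there are transitions on $n$ states, with at most $\sqrt n$ actions per state, that have the following property. For every $H\ge2^{(\log n)^3}$, every program with error at most $H\,2^{-(\log n)^3}$ has $n^{\Omega(\log n)}$ gates. In particular, this holds for error 1.*

**Proof.** Let $L=12k$, $m=2^L$ and $K=2^{L^2}$. The sites are the words in $\{0,1\}^L$. The neighbour $x^i$ is $x$ with bit $i$ flipped, and $r_i=K^{i-L}$. Thus $n=L4^L$ and $A=L8^L$. We construct an adversary of width $3k+1=L/4+1$, length $T=K/32$ and bound $B=4K^L$. Since $(\log n)^3\ge8L^3$, we have $H\ge B$.

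Two non-empty binary words are *siblings* if they differ only in their last bit. A configuration at time $t$ gives each non-empty word $v$ of length at most $L$ an integer height $y(v)\in[2,2t+5]$. The heights of siblings must differ by exactly 1. The configuration also gives each port a promise $p(x,i)\in\{-1,1\}$.

Write $x|i$ for the prefix of $x$ of length $i$, and define

$$\sigma(x,i)=y(x^i|i)-y(x|i),\qquad \Phi(x)=\sum_{i=1}^L\frac{y(x|i)}{r_i},$$

$$h(x,i)=8\big(\Phi(x)+p(x,i)-\bar p(x)\big).$$

Let $\mathcal F_t(Z)$ contain the potentials of those configurations in which every $x\in Z$ satisfies

$$\bar p(x)\ge1/2\quad\text{and}\quad p(x,i)\le\sigma(x,i)\text{ for all }i.$$

Condition (b) is immediate.

For (a), all heights are at most $K/8$. Hence $2\le\Phi\le K^L/4$ and $0\le h\le B$. The sites $x$ and $x^i$ share their prefixes of length less than $i$, so

$$r_i\big(\Phi(x^i)-\Phi(x)\big)\ge\sigma(x,i)-\frac K8\sum_{l>i}K^{i-l}\ge\sigma(x,i)-\frac14 .$$

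Since $\bar h=8\Phi$, every $x\in Z$ satisfies

$$Ph(x,i)\ge8\big(\Phi(x)+\sigma(x,i)-1/4\big)\ge h(x,i)+2.$$

Also $(1-\gamma)Ph\le B/H\le1$. Thus $h$ is valid at $x$.

For (c), add 2 to the height of every word that is lower than its sibling and is a prefix of no site in $Z'$. Siblings still differ by 1. At each $x\in Z'$, the value $\Phi(x)$ is unchanged and no $\sigma(x,i)$ decreases. Moreover $\sigma(x,i)=1$ unless another site of $Z'$ first differs from $x$ at position $i$. This excludes at most $L/4$ positions, so $\bar\sigma(x)\ge1/2$. Keep the promises on $Z$, and set $p=\sigma$ on $Z'\setminus Z$. The new potential is as required.

For (d), start with heights in $\{2,3\}$ and apply the same operation with $Z=\emptyset$ and $Z'=\{x_0\}$.

Now suppose $3R<m^k=2^{L^2/12}$. Then $R\le T$ and $40A^3BR<2^{2L^3}$. Lemma 2 gives $\epsilon>H2^{-2L^3}$, contrary to the assumption. Hence $R\ge2^{L^2/12}/3=n^{\Omega(\log n)}$. □

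**Corollary 1** *Over processes with at most $n$ states and $n^2$ actions, with $\log H\le n$ and $2^{-n}\le\epsilon\le1$, the worst-case size of a smallest decision graph with error $\epsilon$ is $n^{\Theta(\log n)}$.*

This follows from Theorems 1 and 2, since consecutive sizes $L4^L$ in the proof have bounded ratio.

### 4.3 Exact values

**Theorem 3** *For infinitely many $n$ there is a process with $n$ states, two actions per state and $\gamma=1/2$ for which every program with zero error has $2^{\Omega(n)}$ gates.*

**Proof.** There is a constant $\alpha>0$ such that, for every large even $N$, some 3-regular graph on $N$ vertices has at least $\alpha|Y|$ edges leaving each vertex set $Y$ with $|Y|\le N/2$ (Bollobás 1988). Use it as the site graph, with $L=3$, all rates 1, and $m=2$. Then $n=6N$.

If deleting $Z$ leaves only components of size at most $N/2$, then $3|Z|\ge\alpha(N-|Z|)$. So for some $k=\Omega(N)$, deleting any $Z$ with $|Z|\le3k+1$ leaves a unique component $C(Z)$ with more than $N/2$ sites. These components shrink as $Z$ grows; they form a haven in the sense of Seymour and Thomas (1993).

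The adversary keeps its potential valid at every site outside $C(Z)$. Given such an $h$ and $Z'\supseteq Z$, define $h'$ as follows:

- outside $C(Z)$, it equals $h$;
- on $C(Z')$, it equals a constant $M$;
- on $C(Z)\setminus C(Z')$, it is the unique solution of $h'+1=\gamma Ph'$.

The solution is affine in $M$. The coefficient of $M$ is the discounted probability of reaching $C(Z')$ before leaving $C(Z)$. As $C(Z)$ is connected, $\bar h'(x)$ tends to infinity with $M$ for every $x\in C(Z)$. For large $M$ we have $\bar h'\ge\bar h$ everywhere, so validity outside $C(Z)$ is preserved. Hence $h'$ is valid outside $C(Z')$.

Applying this with $Z=\emptyset$, $Z'=\{x_0\}$ and large $M$ gives an initial potential for (d). Fix one extension for each triple $(h,Z,Z')$. Let $\mathcal F_t(Z)$ contain the potentials that are valid outside $C(Z)$ and arise from the initial one in at most $t$ extensions.

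For each $T$ these sets are finite, so they form an adversary with some finite bound. Lemma 2 with $T=R$ and $\epsilon=0$ forces $3R\ge2^k$. □

Listing the $2^n$ policies matches this bound up to the constant in the exponent.

### 4.4 A remark

The lower bounds allow unlimited precomputation on the transitions. They cover value iteration in any fixed order, fixed macro-actions and state aggregations, auxiliary states, and exact evaluation of policies chosen in advance.

They do not cover algorithms that choose their operations by inspecting the costs, or that subtract intermediate results. Policy iteration, linear programming and extrapolation methods lie outside the model.

## 5 Conclusions and Future Work

The cycles of a discounted process can be removed before its costs are known. In the range of Corollary 1 the worst-case price is $n^{\Theta(\log n)}$, and for zero error it is exponential. Decision graphs thus extend to infinite horizons, but they are superpolynomially less compact than linear programs for this task.

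The constants in the construction are too large for direct use, and it remains to be seen whether one or two rounds of conditioning help in practice. It is also open whether polynomial size suffices for the coarse error $H/100$, or for a constant approximation ratio with non-negative costs.

## References

[Akian and Gaubert, 2013] M. Akian and S. Gaubert. Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953.

[Atserias and Dalmau, 2008] A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *J. Computer and System Sciences*, 74(3):323–334.

[Bollobás, 1988] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combinatorics*, 9(3):241–244.

[Czerwiński *et al.*, 2019] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, and P. Parys. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. In *Proc. SODA*.

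[Doob, 1957] J. L. Doob. Conditional Brownian motion and the boundary limits of harmonic functions. *Bull. Soc. Math. France*, 85:431–458.

[Feinberg and Huang, 2014] E. A. Feinberg and J. Huang. The value iteration algorithm is not strongly polynomial for discounted dynamic programming. *Operations Research Letters*, 42(2):130–131.

[Garg *et al.*, 2018] A. Garg, M. Göös, P. Kamath, and D. Sokolov. Monotone circuit lower bounds from resolution. In *Proc. STOC*.

[Goyal and Grand-Clément, 2023] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 71(2):517–535.

[Hansen and Zilberstein, 2001] E. A. Hansen and S. Zilberstein. LAO*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence*, 129:35–62.

[Hertrich and Loho, 2024] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

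[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29(3):874–897.

[Jukna, 2023] S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming.* Springer.

[Kyng *et al.*, 2016] R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, and D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *Proc. STOC*.

[Lee and Ryu, 2023] J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. In *Proc. NeurIPS*.

[Littman *et al.*, 1995] M. L. Littman, T. L. Dean, and L. P. Kaelbling. On the complexity of solving Markov decision problems. In *Proc. UAI*.

[McMahan, 2024] J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. In *Proc. NeurIPS*.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes.* Wiley.

[Qi and Poole, 1993] R. Qi and D. Poole. Decision graph search. Technical Report 93-9, Department of Computer Science, University of British Columbia.

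[Seymour and Thomas, 1993] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combinatorial Theory B*, 58(1):22–33.

[Sutton *et al.*, 1999] R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211.

[Ye, 2011] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603.

## A The Proofs of Theorem 1 and Lemma 2

### A.1 The upper bound

Fix $c$ and an optimal stationary policy $\pi$. In a step from $u$, the *walk* stops with outcome $\mathrm{pay}_{\pi(u)}$ with probability $1/H$, and otherwise moves according to $P_{\pi(u)}$. If $\mathrm{pay}_a$ costs $Hc_a$, the walk from $s_0$ has expected cost $V(c)$.

We define nested sets of states $S_j$, beginning with $S_0=S_1$ equal to the set of all states. A *0-move* is one step. For $j\ge1$, a *$j$-move* from $u\in S_j$ follows the walk until it stops or reaches $S_j\setminus\{u\}$. We identify the outcome "reaches $v$" with the terminal $\mathrm{out}_v$.

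**Lemma 3** *The sets can be chosen so that $S_J=\{s_0\}$ and, with $R_j=S_j\setminus S_{j+1}$, every $j$-move from $R_j$ ends in $R_j$ with probability at most $1/2$.*

**Proof.** The set $R_0$ is empty. Given $S_j$ with $j\ge1$, mark each state of $S_j\setminus\{s_0\}$ independently with probability $1/4$. Let $R_j$ contain the marked states whose $j$-move ends at a marked state with probability at most $1/2$.

A $j$-move never ends where it began. By Markov's inequality, each marked state therefore lies in $R_j$ with probability at least $1/2$. Some marking gives $|R_j|\ge(|S_j|-1)/8$. Hence $|S_J|-1\le(7/8)^{J-1}(n-1)<1$. □

An *excursion* from $s\in S_{j+1}$ is a sequence of $j$-moves, up to the first one that stops or ends in $S_{j+1}$. It *escapes* if its outcome is not $\mathrm{out}_s$. A $(j+1)$-move from $s$ consists of independent excursions up to the first escape.

**Lemma 4** *Let $Y_v$ count the moves of an excursion that take a step from $v$. For every outcome $o$,*

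$$E[\exp(Y_v/8)-1;\,o]\le\Pr(Y_v\ge1;\,o).$$

**Proof.** If no move after the first takes a step from $v$, then $Y_v\le1$ and the inequality holds pointwise.

Otherwise, condition on the history just before the first step from $v$ in such a move. From then on, the excursion is the walk absorbed when it stops or enters $S_{j+1}$. It consists of loops at $v$ followed by a final segment, and the final segment is independent of the loops. The history and the loops determine $Y_v$, while the final segment determines $o$. So $Y_v$ and $o$ are conditionally independent.

We have $Y_v\le2+Y$, where $Y$ counts the moves begun after the current one. Lemma 3 gives $\Pr(Y\ge i)\le2^{1-i}$. With $\tau=\exp(1/8)$, the conditional mean of $\tau^{Y_v}$ is at most $\tau^3/(2-\tau)<2$. Summing over histories proves the lemma. □

A *selection* in a network fixes one child of each choice node. It defines a random *run* from each entry. Let $\ell$ be the number of arcs in a run. Let $\rho\in[1,n]$ be the number of distinct states from which a move takes a step. The next lemma keeps runs short even when they are conditioned on rare outcomes.

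**Lemma 5** *For each $0\le j\le J$ there is a selection in $N_j$ with the following property. For every $u\in S_j$, the run from $\mathrm{in}_u$ terminates almost surely, its outcome is distributed as that of a $j$-move from $u$, and for every outcome $o$,*

$$E[\exp(\theta_j\ell)-1;\,o]\le\frac1nE[\rho;\,o].\tag{1}$$

*The left side refers to the run and the right side to the move.*

**Proof.** In $N_0$ select the actions of $\pi$. Then $\theta_0\ell\le1/(2n)$, which gives (1). Assume the lemma for $j<J$, and fix $s\in S_{j+1}$.

*Repetition.* In $N_j^*$, select $\mathrm{out}_u$ if $u\in S_{j+1}$ and $\mathrm{in}_u$ otherwise. The run from $\mathrm{in}_s$ has the outcome distribution of an excursion. Its length $\ell^*$ is at most twice the total length of its constituent runs in $N_j$.

Convexity and (1) give

$$E[\exp(\theta_j\ell/8);\,o]\le E[1+\rho/(8n);\,o]\le E[\exp(\rho/(8n));\,o].$$

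Multiply these inequalities along each sequence of intermediate outcomes, and sum over the sequences. The values of $\rho$ in an excursion add up to $\sum_vY_v$. With $\theta=\theta_j/16$ we obtain

$$E[\exp(\theta\ell^*);\,o]\le E\Big[\exp\Big(\frac1n\sum_v\frac{Y_v}8\Big);\,o\Big]\le\frac1n\sum_vE[\exp(Y_v/8);\,o].$$

Let $\rho^*$ count the states $v$ with $Y_v\ge1$. Lemma 4 yields

$$E[\exp(\theta\ell^*)-1;\,o]\le\frac1nE[\rho^*;\,o]\le\Pr(o).\tag{2}$$

*Announcements.* Let $q^*$ be the escape probability. The first step may stop, so $q^*\ge1/H\ge q_0/\eta$. Put $\beta(o)=q_0$ for $o=\mathrm{out}_s$, and $\beta(o)=1$ otherwise. Choose values $q(z)\in Q$ on $N_j^*$ such that:

- $q=\beta$ at terminals;
- at a choice node, $q$ equals its value at the selected child;
- at a chance node, $q$ is the weighted mean over the children, rounded up to $Q$.

Such values are obtained by monotone iteration on the finite grid, starting from $q_0$ at the non-terminals. Rounding increases a value by a factor of at most $1+\eta$. Induction on the iteration shows that, at every node reached with positive probability,

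$$q(z)\le E_z[(1+\eta)^{\ell}\beta],\tag{3}$$

where $E_z$ refers to the run from $z$.

In $N_{j+1}$, announce these values and follow the selection of $N_j^*$. Different states $s$ use disjoint non-terminals, so the selections are compatible. An *attempt* starts at $\mathrm{in}'_s$. It succeeds on reaching a terminal and fails on returning to $\mathrm{in}'_s$.

Let $\xi$ be a path from $\mathrm{in}_s$ to $z$ in $N_j^*$. The transition probabilities telescope, so an attempt follows $\xi$ with probability

$$\Pr(\xi)\,q(z)/q(\mathrm{in}_s).\tag{4}$$

This is at most $\Pr(\xi)/q_0$, so attempts end almost surely. An attempt succeeds with probability $q^*/q(\mathrm{in}_s)$, whence $q(\mathrm{in}_s)\ge q^*$. Given success, it follows a run of $N_j^*$ conditioned on escape. This proves the claims about termination and outcomes.

*Lengths.* An attempt that simulates $t\ge1$ arcs, counting an aborted one, has length at most $4t$. Also $4\theta_{j+1}=\theta/4$. Let

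$$d=E[\exp(\theta_{j+1}\cdot\text{length of attempt});\ \text{failure}].$$

By (2) and (4), failures at $\mathrm{out}_s$ contribute at most $2q_0/q^*\le2\eta$ to $d$.

A failure caused by rounding, just after a path $\xi$ to a chance node $z$, has probability at most $\eta\Pr(\xi)q(z)/q^*$. Apply (3) and sum over $\xi$, noting that a run has at most $\ell^*$ such prefixes. Since $\eta\le\theta/4$, these failures contribute at most

$$\frac\eta{q^*}E[\ell^*\exp(\theta\ell^*/2)\beta]\le\frac{2\eta}{\theta q^*}E[\exp(\theta\ell^*)\beta]\le\frac{4\eta(q^*+q_0)}{\theta q^*}\le\frac{8\eta}\theta .$$

Thus $d\le10\eta/\theta\le1/(8n)$.

For an escaping outcome $o$ of positive probability, put $\mu=E[\rho^*\mid o]/n\in[1/n,1]$. Sum over the number of failures, and use (2) and convexity. The run in $N_{j+1}$ satisfies

$$E[\exp(\theta_{j+1}\ell)\mid o]\le\frac{E[\exp(\theta\ell^*/4)\mid o]}{1-d}\le\frac{1+\mu/4}{1-1/(8n)}\le(1+\mu/4)^2\le1+\mu .$$

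A $(j+1)$-move contains its last excursion, so $\mu\le E[\rho\mid o]/n$. This is (1) for $j+1$. □

**Proof of Theorem 1.** A $J$-move from $s_0$ is the whole walk. By Lemma 5, the selected run in $N_J$ has expected payment $V(c)$, and $\Pr(\ell>D)\le2\exp(-\theta_JD)$. Using this selection in the unrolled graph gives

$$f(c)\le V(c)+4W\exp(-\theta_JD)\le V(c)+\epsilon .$$

Lemma 1 gives the other inequality.

We have $J=O(\log n)$, $\theta_J^{-1}=n^{O(1)}$, $|Q|=n^{O(1)}\log H$ and $\log W=O(\log n\log(nH))$. The network $N_0$ has size $O(An)$, and each round multiplies the size by $O(n|Q|^3)$. Unrolling multiplies it by $D=n^{O(1)}\log(H/\epsilon)$. The stated bounds follow. □

### A.2 The lifting lemma

**Proof of Lemma 2.** Let $f_g$ be the function computed at gate $g$, and let $f$ be the function at the root. We may assume every gate is reachable from the root.

**Step 1. Vectors attached to the gates.** Let $e_a$ be the unit cost vector of action $a$. For each state $s$, define a cost vector

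$$d_s(a)=\mathbf 1[a\text{ belongs to }s]-\gamma P_a(s).$$

Introduce one further index $*$, and let $d_*$ be the all-ones vector. There are $n+1\le A$ indices.

By telescoping, every policy has cost $\mathbf 1[s=s_0]$ under $d_s$. Every policy has cost $H$ under $d_*$. Also $V(0)=V(e_a)=0$, since any one action can be avoided.

For each index $s$, including $*$, define the linear functional

$$\Delta_s\phi=\phi(d_s)-\phi(0)-\sum_ad_s(a)\big(\phi(e_a)-\phi(0)\big).$$

It vanishes on affine functions. Each of its coefficients has absolute value at most $2A$, and these absolute values sum to at most $4A$. Put $b_g(s)=\Delta_sf_g$. Then $b_g=0$ at terminals, and

$$|b_{\rm root}(s)-V(d_s)|\le4A\epsilon.\tag{5}$$

For each minimum gate $g$ and each of its children $g'$, put

$$t_{gg'}(a)=f_{g'}(e_a)-f_g(e_a)\ge0.$$

**Step 2. Selecting copies.** We have defined at most $3R$ vectors $b_g$ and $t_{gg'}$. Apart from $*$, each entry is indexed by a state or by an action at a state, so it has a site and a copy number.

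For each vector, pick an entry of largest absolute value at each site other than $x_0$. Among these, call the $k$ largest in absolute value *leading*, breaking ties arbitrarily. Their sites, together with $x_0$, form the *core* of the vector. Write $Z_g$ for the core of $b_g$.

Set $\omega(x_0)=1$, and choose the other values $\omega(x)\in\{1,\dots,m\}$ independently and uniformly. The copy numbers of a vector's leading entries all agree with $\omega$ with probability $m^{-k}$. Since $3R<m^k$, we can fix $\omega$ so that every vector has a leading entry that disagrees.

Call a state $(x,j,i)$ *right* if $j=\omega(x)$. Call an action *right* if its state is right and it selects $\omega(x^i)$. All other states and actions are *wrong*. In every vector, each entry at a site outside the core is at most some wrong entry in absolute value.

**Step 3. The gates are nearly affine.** The *tests* are the vector $0$, the $e_a$ for wrong $a$, and all the $d_s$, including $d_*$. There are at most $2A$ tests, and they lie in $[-1,1]^A$.

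Right actions lead only to right states. Let $\Lambda(c)$ be the cost of the policy that uses them. It is linear, it is at least $V$, and it equals $V$ at every test.

Let $\bar c$ be the mean of the tests. At each minimum gate keep one child that attains the minimum at $\bar c$, and give that arc weight 1. Sum gates keep their children. The resulting program computes affine functions $F_g\ge f_g$, with equality at $\bar c$. Define

$$G_g=\sum_{\text{tests }c}\big(F_g(c)-f_g(c)\big)\ge0 .$$

The mean of $F_{\rm root}$ over the tests is $f(\bar c)\le\Lambda(\bar c)+\epsilon$. The mean of $f$ is at least $\Lambda(\bar c)-\epsilon$. Hence $G_{\rm root}\le4A\epsilon$.

Let $\lambda_g$ be the sum, over kept paths from the root to $g$, of the product of their weights. At every gate, $G_g$ is at least the weighted sum of $G$ over the kept children. Therefore

$$\lambda_gG_g\le4A\epsilon.\tag{6}$$

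If $s$ is a wrong state, then $d_s$ is supported on wrong actions, so $\Delta_s$ involves only tests. Thus

$$|b_g(s)|=|\Delta_s(F_g-f_g)|\le2AG_g.$$

If $g'$ is the kept child of a minimum gate $g$, then $0\le f_{g'}-f_g\le F_g-f_g$. Thus $t_{gg'}(a)\le G_g$ for wrong $a$. By Step 2, these two bounds also hold at all sites outside the respective cores.

**Step 4. Running the adversary.** For a vector $b$ on the indices and a potential $h$, put

$$\langle b,h\rangle=b(*)+\sum_{x,i}h(x,i)\,b(x,\omega(x),i).$$

Number the gates from 1 to $R$ so that children have larger numbers than their parents. Let $U_g$ be the supremum of 0 and all values $\langle b_g,h\rangle$, where $h\in\mathcal F_t(Z_g)$ and $t$ is at most the number of $g$. At terminals $U_g=0$. We claim that every other gate satisfies

$$U_g\le\sum_{g'\text{ kept}}w_{gg'}U_{g'}+9A^2BG_g,\tag{7}$$

where $w_{gg'}$ is the weight of the arc.

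Take such an $h$. At a sum gate, let $Z'$ be the union of $Z_g$ and the cores $Z_{g'}$ of its children. At a minimum gate with kept child $g'$, let $Z'$ be the union of $Z_g$, $Z_{g'}$ and the core of $t_{gg'}$. In both cases $|Z'|\le3k+1$. Condition (c) supplies $h'\in\mathcal F_{t+1}(Z')$ agreeing with $h$ on $Z_g$. By Step 3,

$$|\langle b_g,h\rangle-\langle b_g,h'\rangle|\le4A^2BG_g .$$

By (b), $\langle b_{g'},h'\rangle\le U_{g'}$ for each kept child. At a sum gate $b_g=\sum w_{gg'}b_{g'}$, and (7) follows.

At a minimum gate, expanding $\Delta_s(f_{g'}-f_g)$ gives

$$b_g(s)=b_{g'}(s)+\sum_at_{gg'}(a)\,d_s(a)+\zeta(s),\qquad|\zeta(s)|\le2AG_g .$$

Here $\zeta(s)$ collects the terms at the tests $0$ and $d_s$. Its pairing with $h'$ is at most $2A^2BG_g$.

For a fixed action $a$, the pairing of $(d_s(a))_s$ with $h'$ is at most $3B$. If $a$ is the right action at port $(x,i)$, this pairing equals

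$$1+h'(x,i)-\gamma Ph'(x,i),$$

which is non-positive when $x\in Z'$. Every remaining action is wrong or lies outside the core of $t_{gg'}$, so it has $t_{gg'}(a)\le G_g$. Since $t_{gg'}\ge0$, the middle term contributes at most $3ABG_g$. This proves (7).

Unfolding (7) from the root and using (6) gives

$$U_{\rm root}\le9A^2B\sum_g\lambda_gG_g\le36A^3BR\,\epsilon .$$

By (d) and (c), some $h\in\mathcal F_1(Z_{\rm root})$ has $h(x_0,1)\ge0$. By (5),

$$U_{\rm root}\ge H+h(x_0,1)-4A^2B\epsilon\ge H-4A^2B\epsilon .$$

The two inequalities give $H\le40A^3BR\,\epsilon$. □
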